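# The Exact Domain Enlargement Threshold for Integer Programs with Positive Right-hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an integer linear program with positive right-hand sides and absolute row sums at most $k\ge 3$ has a solution with values in $\{0,\ldots,d\}$. We ask how far the bound $d$ must be raised before a solution can be found efficiently. We give a polynomial time algorithm which finds a solution with values at most $\lfloor kd/2\rfloor$. For non-negative costs, this solution also costs at most $k$ times the optimum over the original domain. For all fixed $k\ge3$ and $d\ge1$, no smaller bound on the values can be guaranteed unless $\mathbf P=\mathbf{NP}$.

## 1 Introduction

This paper concerns the upper bounds on the variables of an integer program whose right-hand sides are positive. The data are a matrix $A\in\mathbb Z^{m\times n}$ with entries of either sign, a vector $\mathbf b\in(\mathbb Z^+)^m$, a non-negative rational cost vector $\mathbf c$ and a domain $X\subseteq\mathbb N^n$:

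$$\begin{array}{ll}\text{Minimise} & \mathbf c^T\mathbf x\\ \text{subject to} & A\mathbf x\ge\mathbf b,\\ & \mathbf x\in X.\end{array}\tag{IP}$$

Following Jonsson and Thapper [11], we write $(\mathrm{IP})_k$ for the instances in which every row $\mathbf a$ of $A$ has $\|\mathbf a\|_1\le k$. They showed that $(\mathrm{IP})_k$ is approximable within $k$ over $\mathbb N^n$. Over $\{0,\ldots,d\}^n$, on the other hand, even feasibility is **NP**-hard for all $k\ge3$ and $d\ge 1$, with the single exception $(k,d)=(3,1)$.

Where between these two situations does the hardness end? Suppose that we are promised a solution in $\{0,\ldots,d\}^n$ and may return one in $\{0,\ldots,d'\}^n$. We show that, unless $\mathbf P=\mathbf{NP}$, this can be done in polynomial time for fixed $k\ge3$, $d\geq 1$ and $d'$ if and only if

$$d'\ \ge\ \lfloor kd/2\rfloor .$$

The algorithm reaches this threshold while keeping the approximation ratio $k$, so there is no trade-off between the cost and the size of the domain. The formula also explains the exceptional pair: $(3,1)$ is the only one with $k\ge3$ and $\lfloor kd/2\rfloor=d$. As a consequence, for $k\ge 3$, the problem of minimising the *largest* variable is approximable within $k/2$, and is **NP**-hard to approximate within any smaller constant.

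### 1.1 Previous work

The closest work is [11]. Its rounding scheme, applied to the bounded LP-relaxation, produces values up to $(k-1)d$, and its hardness results rule out $d'=d$. Outside the exceptional case, this places the threshold between $d+1$ and $(k-1)d$. We know of no sharper earlier bounds. It is also observed in [11] that the ratio $k$ is optimal under the unique games conjecture, by the result of Khot and Regev [12] on hypergraph vertex cover. That argument applies however much the domain is enlarged.

Other relaxations of feasibility have been studied. For programs with non-negative data, Kolliopoulos and Young [13] respect the bounds on the variables and relax packing constraints. Brinkop et al. [9] allow small violations of the constraints in programs with few rows or with block structure. In our setting every row must be satisfied exactly.

Our question is a *promise constraint satisfaction problem*; see Barto, Bulín, Krokhin and Opršal [2] for the general theory. Sharp thresholds are known for $(2+\varepsilon)$-SAT, due to Austrin, Guruswami and Håstad [1], and for its non-Boolean version, due to Brandts, Wrochna and Živný [8]. The constraints in both are disjunctions of unary conditions. There are also dichotomies for symmetric Boolean problems [5, 10] and, conditionally, for ordered Boolean problems [7]. These do not cover our problems, whose domains are arbitrarily large.

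We borrow two things from this literature. The first is the method of proving hardness by finding small distinguished sets of coordinates in polymorphisms [1, 5, 8, 10], which we apply through a criterion from [8]. The second is the idea, due to Brakensiek and Guruswami [5, 6], of choosing an LP solution which avoids a rounding threshold. For recent work on hardness criteria, see [3, 4].

## 2 Enlarged domain

In this section, each variable may have its own upper bound, given in binary. Let $X_{\mathbf d}=\{\mathbf x\in\mathbb Z^n\mid \mathbf 0\le\mathbf x\le\mathbf d\}$.

**Proposition 1.** *Let $k\ge3$. There is a polynomial time algorithm which, given an instance of $(\mathrm{IP})_k$ and $\mathbf d\in(\mathbb Z^+)^n$, either correctly reports that there is no solution in $X_{\mathbf d}$, or returns $\hat{\mathbf x}\in\mathbb N^n$ such that*

1. *$A\hat{\mathbf x}\ge\mathbf b$;*
2. *$\hat x_i\le\lfloor kd_i/2\rfloor$ for all $i$; and*
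3. *$\mathbf c^T\hat{\mathbf x}\le k\cdot\mathbf c^T\mathbf z$ for every solution $\mathbf z\in X_{\mathbf d}$.*

We scale by $k/2$ and round to the nearest integer, breaking ties downwards. That is, for rational $x\ge0$, let

$$\hat x=\left\lceil\frac{kx-1}{2}\right\rceil ,$$

and apply this to vectors componentwise. Clearly $\hat x\in\mathbb N$. If $x\le d$ for an integer $d$, then $\hat x\le\lceil (kd-1)/2\rceil=\lfloor kd/2\rfloor$. Moreover, $\hat x\le kx$, since $\hat x\ge1$ implies $kx>2\hat x-1\ge\hat x$.

**Lemma 1.** *Let $k\ge3$ and $b\ge1$ be integers, and let $\mathbf a\in\mathbb Z^n$ have $\|\mathbf a\|_1\le k$. If $\mathbf x\ge\mathbf 0$, $\mathbf a\cdot\mathbf x\ge b$, and no coordinate of $\mathbf x$ equals $1/k$, then $\mathbf a\cdot\hat{\mathbf x}\ge b$.*

*Proof.* Write $\hat x_i=kx_i/2+\varepsilon_i$, where $-1/2\le\varepsilon_i<1/2$. Then

$$\mathbf a\cdot\hat{\mathbf x}=\frac k2\,\mathbf a\cdot\mathbf x+\sum_i a_i\varepsilon_i\ \ge\ \frac k2(b-1).\tag{1}$$

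If $b\ge2$, the right-hand side exceeds $b-1$, and we are done by integrality. If $b=1$, the conclusion can only fail when (1) is an equality. In that case $\mathbf a\cdot\mathbf x=1$, $\|\mathbf a\|_1=k$, and every $i$ with $a_i\ne0$ has $a_i>0$ and $\varepsilon_i=-1/2$. For such $i$, the number $kx_i=2\hat x_i+1$ is odd and different from $1$, so $x_i\ge3/k$. This gives $\mathbf a\cdot\mathbf x\ge3$, a contradiction. $\square$

*Proof (Proposition 1).* Scale $\mathbf c$ so that it is integral, and let $R=\{\mathbf x\in\mathbb Q^n\mid A\mathbf x\ge\mathbf b,\ \mathbf 0\le\mathbf x\le\mathbf d\}$. Minimise and maximise each coordinate over $R$. If $R$ is empty, or if some coordinate equals $1/k$ throughout $R$, then there is no solution in $X_{\mathbf d}$, and we report this.

Otherwise we obtain $\mathbf y_1,\ldots,\mathbf y_n\in R$ such that the $i$th coordinate of $\mathbf y_i$ differs from $1/k$. Let $\mathbf y_0$ minimise the cost over $R$. For rational $0<\tau\le1$, put

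$$\mathbf x(\tau)=\frac{\sum_{j=0}^n\tau^j\mathbf y_j}{\sum_{j=0}^n\tau^j}\ \in R .$$

A given coordinate of $\mathbf x(\tau)$ equals $1/k$ only when $\tau$ is a root of a certain non-zero polynomial of degree at most $n$. Let $N=kn\,\mathbf c^T\mathbf d+1$. By trying $\tau=1/N,\,1/(N+1),\ldots,1/(N+n^2)$, we find a point $\mathbf x=\mathbf x(\tau)$ with no coordinate equal to $1/k$. We return $\hat{\mathbf x}$.

Lemma 1 gives the first property, and $\mathbf x\le\mathbf d$ gives the second. For any solution $\mathbf z\in X_{\mathbf d}$,

$$\mathbf c^T\hat{\mathbf x}\le k\,\mathbf c^T\mathbf x\le k\,\mathbf c^T\mathbf y_0+kn\tau\,\mathbf c^T\mathbf d<k\,\mathbf c^T\mathbf z+1 .$$

The third property follows by integrality. $\square$

The value $1/k$ does need special treatment. For $k=3$, the system $3x_1\ge1$, $x_2-2x_1\ge1$, $x_3-x_2-x_1\ge1$ has the solution $(1/3,5/3,3)$ in $[0,3]^3$. Yet every integer solution has $x_3\ge5>\lfloor 9/2\rfloor$.

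## 3 Lower bounds

Fix $k\ge3$ and $d\ge1$ with $(k,d)\ne(3,1)$, and let

$$T=\lfloor kd/2\rfloor-1,\qquad \ell=\lfloor k/2\rfloor,\qquad s=kd .$$

Note that $T\ge d$.

**Proposition 2.** *It is **NP**-hard to distinguish instances of $(\mathrm{IP})_k$ which have a solution in $\{0,\ldots,d\}^n$ from those which have no solution in $\{0,\ldots,T\}^n$. This holds even if all entries of $A$ lie in $\{-1,0,1\}$ and all right-hand sides equal $1$.*

### 3.1 Polymorphisms

Let $D=\{0,\ldots,d\}$ and $[L]=\{1,\ldots,L\}$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_J$ for the indicator vector of $J\subseteq[L]$. Let $\Pi$ be the promise problem whose instances are systems of inequalities

$$x_1+\cdots+x_p-y_1-\cdots-y_q\ge1\qquad(p\ge1,\ q\ge0,\ p+q\le k),$$

where a variable may be repeated within an inequality. The task is to distinguish systems solvable over $D$ from systems not solvable over $\{0,\ldots,T\}$.

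An *expression* is a formal sum $\mathbf u_1+\cdots+\mathbf u_p-\mathbf v_1-\cdots-\mathbf v_q$ of points of $D^L$. Its *length* is $p+q$, and its *sum* is the vector in $\mathbb Z^L$ to which it evaluates. For a function $f$ on $D^L$, its *$f$-value* is $\sum_i f(\mathbf u_i)-\sum_j f(\mathbf v_j)$.

In these terms, a *polymorphism* of $\Pi$ is a function $f:D^L\to\{0,\ldots,T\}$, $L\geq 1$, such that every expression of length at most $k$ and sum at least $\mathbf 1$ has $f$-value at least $1$. For $\pi:[L]\to[L']$, the *minor* $f^\pi$ is the polymorphism $f^\pi(x_1,\ldots,x_{L'})=f(x_{\pi(1)},\ldots,x_{\pi(L)})$.

We use the following special case of a criterion which holds for all promise constraint satisfaction problems with a finite template.

**Theorem 1 (Brandts, Wrochna and Živný [8]; see also [4, Section 5]).** *Suppose that every polymorphism $f$ of $\Pi$ can be assigned a set $I(f)$ of its coordinates, of size bounded by a constant, so that the following holds. Whenever $f_1=f_0^{\pi}$ and $f_2=f_1^{\sigma}$, at least one of $\pi(I(f_0))\cap I(f_1)$ and $\sigma(I(f_1))\cap I(f_2)$ is non-empty. Then $\Pi$ is **NP**-hard.*

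We will build $I(f)$ from two kinds of sets. Call $J\subseteq[L]$

- *active* for $f$ if $f(\mathbf u)\ge1$ for all $\mathbf u\in D^L$ with $\mathbf u\ge\mathbf 1_J$;
- *pivotal* for $f$ if $f(\mathbf u)>f(\mathbf v)$ for all $\mathbf u,\mathbf v\in D^L$ with $\mathbf u\ge\mathbf v+\mathbf 1_J$.

**Lemma 2.** *Let $f$ be a polymorphism.*

*(a) We have $f(\mathbf 0)=0$. Active sets and pivotal sets are non-empty.*

*(b) Any family of pairwise disjoint pivotal sets has at most $T$ members.*

*(c) If $J$ is active (pivotal) for $f$, then $\pi(J)$ is active (pivotal) for $f^\pi$.*

*Proof.* (a) For $1\le t\le d$, the expression $t\mathbf 1-(t-1)\mathbf 1-\mathbf 0-\cdots-\mathbf 0$ of length $k$ has sum $\mathbf 1$. If $f(\mathbf 0)\ge1$, this gives $f(t\mathbf 1)\ge f((t-1)\mathbf 1)+k-1$, and hence $f(d\mathbf 1)\ge(k-1)d>T$. So $f(\mathbf 0)=0$, and the empty set is not active. Taking $\mathbf u=\mathbf v$ shows that it is not pivotal.

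(b) If $J_1,J_2,\ldots$ are disjoint and pivotal, then $f$ strictly increases along $\mathbf 0,\mathbf 1_{J_1},\mathbf 1_{J_1\cup J_2},\ldots$

(c) If $\mathbf u\ge\mathbf v+\mathbf 1_{\pi(J)}$, then $\mathbf u\circ\pi\ge\mathbf v\circ\pi+\mathbf 1_J$. For active sets, take $\mathbf v=\mathbf 0$. $\square$

For Lemmas 3–6, fix a polymorphism $f:D^L\to\{0,\ldots,T\}$. It need not be monotone, so we work with

$$g(\mathbf x)=\min\{f(\mathbf y)\mid\mathbf y\in D^L,\ \mathbf y\ge\mathbf x\}.$$

The function $g$ is non-decreasing, $g\le f$ and $g(\mathbf 0)=0$. A set $J$ is active if and only if $g(\mathbf 1_J)\ge1$. From now on, the *value* of an expression means its $g$-value.

**Lemma 3.** *(a) An expression of length at most $k$ and sum at least $\mathbf 1$ has value at least $1$.*

*(b) If some expression of length at most $k-2$ has sum at least $\mathbf 1-\mathbf 1_J$ and value $0$, then $J$ is pivotal.*

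*Proof.* Replace each positive term $\mathbf u_i$ by a point $\mathbf u_i'\ge\mathbf u_i$ with $f(\mathbf u_i')=g(\mathbf u_i)$. The sum does not decrease. Since $f\ge g$ on the negative terms, the $f$-value of the new expression is at most the $g$-value of the old one. This proves (a).

For (b), let $\mathbf u\ge\mathbf v+\mathbf 1_J$ and append $\mathbf u-\mathbf v$ to the new expression. The result has length at most $k$ and sum at least $\mathbf 1$, so $f(\mathbf u)-f(\mathbf v)\ge1$. $\square$

Expressions of value $0$ arise when a monotone path is cut into stretches on which $g$ is constant.

**Lemma 4.** *Let $\mathbf x,\mathbf y\in D^L$ with $\mathbf y-\mathbf x=\mathbf 1-\mathbf 1_S$, and let $r$ be an integer with $g(\mathbf y)<g(\mathbf x)+r$. Then $r\ge1$, and there are points*

$$\mathbf x=\mathbf v_1\le\mathbf u_1\le\mathbf v_2\le\cdots\le\mathbf v_r\le\mathbf u_r=\mathbf y$$

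*in $D^L$ with $g(\mathbf v_i)=g(\mathbf u_i)<g(\mathbf x)+i$ for all $i$. Moreover, they can be chosen so that the expression $\sum_{i=1}^r(\mathbf u_i-\mathbf v_i)$, which has length $2r$ and value $0$, has sum $\mathbf 1-\mathbf 1_{S\cup H}$ for a set $H$ with $|H|<r$.*

*Proof.* Monotonicity gives $r\ge1$. Walk from $\mathbf x$ to $\mathbf y$ by raising the coordinates outside $S$ one at a time. Let $\mathbf u_i$ be the last point of the walk at which $g<g(\mathbf x)+i$. Put $\mathbf v_1=\mathbf x$, and note that $g(\mathbf u_1)=g(\mathbf x)$.

For $i\ge2$, put $\mathbf v_i=\mathbf u_i$ if $\mathbf u_i=\mathbf u_{i-1}$. Otherwise let $\mathbf v_i$ be the successor of $\mathbf u_{i-1}$ on the walk. In the latter case, $g(\mathbf v_i)\ge g(\mathbf x)+i-1\ge g(\mathbf u_i)\ge g(\mathbf v_i)$, so equality holds throughout. Finally, let $H$ consist of the coordinates raised in the at most $r-1$ steps from some $\mathbf u_{i-1}$ to $\mathbf v_i$. $\square$

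We call this expression an *$r$-cut* from $\mathbf x$ to $\mathbf y$, and we call $H$ its set of *jumps*.

### 3.2 Small active and pivotal sets

If jumps could be ignored, Lemma 3(a) would force $g$ to grow by about $k/2$ between $t\mathbf 1$ and $(t+1)\mathbf 1$. This is the source of the threshold. The next proof takes care of the jumps by starting each walk slightly below $t\mathbf 1$. When $k$ is odd, it recovers the remaining half unit by combining two consecutive walks.

**Lemma 5.** *The polymorphism $f$ has an active set of size at most $s$.*

*Proof.* Assume, to the contrary, that

$$g(\mathbf 1_J)=0\quad\text{whenever }|J|\le s.\tag{2}$$

Let $h_t=\lfloor kt/2\rfloor$ and $s_t=k(d-t)$. Consider the following statements.

- $(P_t)$, for $1\le t\le d$: if $|J|\le s_t$, then $g(t\mathbf 1-\mathbf 1_J)\ge h_t$.
- $(Q_t)$, for $0\le t<d$: if $|J|\le s_t-\ell$ and $g(\mathbf 1_Z)=0$, with $Z=\emptyset$ when $k$ is even, then $g((t+1)\mathbf 1-\mathbf 1_{Z\cup J})\ge h_t+\ell$.

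We prove them in the order $(Q_0),(P_1),(Q_1),\ldots,(P_d)$. The last one gives $g(d\mathbf 1)\ge h_d>T$, which is the desired contradiction.

*Step 1: $(Q_0)$ holds, and $(P_t)$ implies $(Q_t)$ for $1\le t<d$.* Let $\mathbf x=t\mathbf 1$ and $\mathbf y=(t+1)\mathbf 1-\mathbf 1_{Z\cup J}$, and suppose that $g(\mathbf y)<h_t+\ell$. We know that $g(\mathbf x)\ge h_t$. In each of the following cases, we modify a cut from $\mathbf x$ to $\mathbf y$. Its set of jumps $H$ always satisfies $|J\cup H|\le s_t\le s$.

- If $g(\mathbf x)>h_t$, take an $(\ell-1)$-cut and append the term $+\mathbf 1_{J\cup H}$. By (2), the value remains $0$.
- If $g(\mathbf x)=h_t$ and $t=0$, take an $\ell$-cut and replace the term $-\mathbf v_1=-\mathbf 0$ by $+\mathbf 1_{J\cup H}$. By (2), the value remains $0$.
- If $g(\mathbf x)=h_t$ and $t\ge1$, take an $\ell$-cut and replace the point $\mathbf v_1=t\mathbf 1$ by $t\mathbf 1-\mathbf 1_{J\cup H}$. By $(P_t)$ and monotonicity, $g$ equals $h_t$ at both points, so the value remains $0$.

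In all cases, the resulting expression has length at most $2\ell$ and sum

$$\mathbf 1-\mathbf 1_{Z\cup J\cup H}+\mathbf 1_{J\cup H}\ \ge\ \mathbf 1-\mathbf 1_Z .$$

If $k$ is odd, append $+\mathbf 1_Z$ as well. We now have length at most $k$, sum at least $\mathbf 1$ and value $0$, contradicting Lemma 3(a).

*Step 2: $(P_{t+1})$ when $kt$ is even.* Here $h_{t+1}=h_t+\ell$ and $s_{t+1}\le s_t-\ell$, so it suffices to take $Z=\emptyset$ in $(Q_t)$.

*Step 3: $(P_{t+1})$ when $kt$ is odd.* Now $k=2\ell+1$, $t\ge1$, $h_t=h_{t-1}+\ell$ and $h_{t+1}=h_t+\ell+1$. Let $|J|\le s_{t+1}$, $\mathbf x=t\mathbf 1$ and $\mathbf y=(t+1)\mathbf 1-\mathbf 1_J$. Suppose that $g(\mathbf y)\le h_t+\ell$.

If $g(\mathbf x)>h_t$, take an $\ell$-cut from $\mathbf x$ to $\mathbf y$, with jumps $H$, and append $+\mathbf 1_{J\cup H}$. The result has length $k$, sum $\mathbf 1$ and, by (2), value $0$. This contradicts Lemma 3(a). By $(P_t)$, we therefore have $g(\mathbf x)=h_t$.

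Take an $(\ell+1)$-cut from $\mathbf x$ to $\mathbf y$, with points $\mathbf u_i,\mathbf v_i$ and jumps $H$. Put $K=J\cup H$. Then

$$|K|+1\le s_{t+1}+\ell+1\le s_{t-1}-\ell\le s_0-\ell .$$

By $(Q_0)$, we have $g(\mathbf 1-\mathbf 1_K)\ge\ell\ge1$, so $[L]\setminus K$ is active. Choose an inclusion-minimal active set $W\subseteq[L]\setminus K$ and an element $w\in W$. The set $Z=W\setminus\{w\}$ has $g(\mathbf 1_Z)=0$. Applying $(Q_{t-1})$ to $Z$ and $K\cup\{w\}$, we find that the point

$$\mathbf v=t\mathbf 1-\mathbf 1_W-\mathbf 1_K$$

has $g(\mathbf v)\ge h_{t-1}+\ell=h_t$. Now consider the expression

$$(\mathbf u_2-\mathbf v)+\sum_{i=3}^{\ell+1}(\mathbf u_i-\mathbf v_i)-\mathbf 1_W,\tag{3}$$

which has length $2\ell+1=k$. Since $\mathbf v_1=t\mathbf 1$ and $\mathbf u_1\le\mathbf v_2$,

$$\mathbf u_2-\mathbf v\ \ge\ (\mathbf u_1-\mathbf v_1)+(\mathbf u_2-\mathbf v_2)+\mathbf 1_W+\mathbf 1_K .$$

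The cut has sum $\mathbf 1-\mathbf 1_K$, so the sum of (3) is at least $\mathbf 1$. But Lemma 4 gives $g(\mathbf u_2)\le h_t+1$, so the value of (3) is

$$g(\mathbf u_2)-g(\mathbf v)-g(\mathbf 1_W)\le(h_t+1)-h_t-1=0 .$$

This contradicts Lemma 3(a) and completes the induction. $\square$

There may be many disjoint active sets, so they cannot by themselves define $I(f)$. When this happens, we obtain a pivotal set instead.

**Lemma 6.** *If $f$ has $s$ pairwise disjoint active sets, each of size at most $s$, then it has a pivotal set of size at most $s^2+k$.*

*Proof.* We use $1+(k-2)(d-1)\le s$ of the sets. Call them $W$ and $W_{t,j}$, where $2\le t\le d$ and $1\le j\le k-2$. For $1\le t\le d$, let $C_t$ be the union of the sets $W_{t',j}$ with $t'>t$, and put $\mathbf x_t=t\mathbf 1-\mathbf 1_{C_t}$. For $t\ge2$, the expression

$$\mathbf x_t-\mathbf x_{t-1}-\mathbf 1_{W_{t,1}}-\cdots-\mathbf 1_{W_{t,k-2}}$$

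has length $k$ and sum $\mathbf 1$. By Lemma 3(a), $g(\mathbf x_t)\ge g(\mathbf x_{t-1})+k-1$. Consequently,

$$g(\mathbf x_1)\le T-(k-1)(d-1)\le\frac{kd}2-1-\frac k2(d-1)=\frac k2-1,$$

and so $g(\mathbf x_1)\le\ell-1$.

We have $\mathbf x_1-\mathbf 1_W=\mathbf 1-\mathbf 1_{C_1\cup W}$ and $g(\mathbf 1_W)\ge1$. Lemma 4 therefore gives an $(\ell-1)$-cut from $\mathbf 1_W$ to $\mathbf x_1$, say with jumps $H$. It has length at most $k-2$, value $0$ and sum $\mathbf 1-\mathbf 1_J$, where $J=C_1\cup W\cup H$. By Lemma 3(b), the set $J$ is pivotal, and $|J|\le s^2+k$. $\square$

### 3.3 Hardness

*Proof (Proposition 2).* Say that a polymorphism is of the *first kind* if it has a pivotal set of size at most $s^2+k$. In that case, call all such pivotal sets its *witnesses*. Any other polymorphism is of the *second kind*, and its witnesses are its active sets of size at most $s$. By Lemma 5, every polymorphism has a witness. By Lemma 2(a), witnesses are non-empty.

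Let $I(f)$ be the union of a maximal family of pairwise disjoint witnesses of $f$. Then $I(f)$ contains a witness and meets every witness. Its size is at most $T(s^2+k)$ for the first kind, by Lemma 2(b), and at most $s^2$ for the second kind, by Lemma 6.

Suppose that $f$ and $f^\pi$ are of the same kind, and let $J\subseteq I(f)$ be a witness of $f$. By Lemma 2(c), $\pi(J)$ is a witness of $f^\pi$. Hence $\pi(I(f))\cap I(f^\pi)\ne\emptyset$.

Lemma 2(c) also shows that the first kind is preserved under taking minors. Let $f_1=f_0^\pi$ and $f_2=f_1^\sigma$. If $f_1$ is of the first kind, then so is $f_2$. If $f_1$ is of the second kind, then so is $f_0$. In both cases the condition of Theorem 1 holds, so $\Pi$ is **NP**-hard.

It remains to remove repeated variables. Replace each variable by $(k-1)(T+1)+1$ copies. Replace each inequality by all inequalities obtained by substituting a copy for each occurrence of a variable, using distinct copies for distinct occurrences. The size grows by a constant factor, and all coefficients now lie in $\{-1,0,1\}$.

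A solution over $D$ extends to the new system by giving each copy the value of its original. Conversely, in a solution of the new system over $\{0,\ldots,T\}$, each variable has $k$ copies with a common value. These common values solve the original system. $\square$

**Corollary 1.** *Fix $k\ge3$. The problem of minimising $\max_i x_i$ over the solutions in $\mathbb N^n$ of an instance of $(\mathrm{IP})_k$ is approximable within $k/2$. It is **NP**-hard to approximate within any smaller constant.*

*Proof.* If the system has a non-negative rational solution, then clearing denominators gives an integer solution of polynomial encoding length. The algorithm of Proposition 1 returns a vector when all bounds $d_i$ equal the largest entry of this solution. For the common bound $0$ there is no solution.

Binary search therefore finds a common bound $d$ for which the algorithm returns a vector, while no solution exists in $\{0,\ldots,d-1\}^n$. The optimum is then at least $d$, and the returned vector has entries at most $kd/2$.

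For hardness, take $d=2$ in Proposition 2. It is **NP**-hard to distinguish instances with optimum at most $2$ from instances in which every solution has an entry of at least $k$. $\square$

## 4 Discussion and Future Work

For fixed $k\ge3$, a single rounding rule attains the best possible domain, assuming $\mathbf P\ne\mathbf{NP}$, and the best possible cost ratio, assuming the unique games conjecture. The bounded domain results of [11] are special cases. Their algorithm for $(k,d)=(3,1)$ is matched by Proposition 1, and their hardness results follow from Proposition 2.

A natural next case is that all right-hand sides are at least some $\beta\ge2$. Let $\lambda=1+(k-2)/(2\beta)$ and round $x$ to $\lfloor\lambda x+1/2\rfloor$. A satisfiable row has a positive coefficient, so the calculation in (1) gives a left-hand side strictly greater than $\lambda b-k/2\ge b-1$. Values up to $\lfloor\lambda d+1/2\rfloor$ therefore suffice. We do not know whether the factor $\lambda$ is optimal for large $d$. In the proof of Lemma 5, a walk would have to raise each coordinate $\beta$ times. A coordinate could then be a jump more than once, which our induction does not handle.

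## References

1. P. Austrin, V. Guruswami, and J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM Journal on Computing*, 46(5):1554–1573, 2017.
2. L. Barto, J. Bulín, A. Krokhin, and J. Opršal. Algebraic approach to promise constraint satisfaction. *Journal of the ACM*, 68(4), 2021.
3. D. Banakh and M. Kozik. Injective hardness condition for PCSPs. arXiv:2405.10774, 2024.
4. L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. In *Proceedings of SODA-2022*, 2022. arXiv:2107.09423.
5. J. Brakensiek and V. Guruswami. Promise constraint satisfaction: Algebraic structure and a symmetric Boolean dichotomy. *SIAM Journal on Computing*, 50(6):1663–1700, 2021.
6. J. Brakensiek and V. Guruswami. An algorithmic blend of LPs and ring equations for promise CSPs. In *Proceedings of SODA-2019*, 2019. arXiv:1807.05194.
7. J. Brakensiek, V. Guruswami, and S. Sandeep. Conditional dichotomy of Boolean ordered promise CSPs. *TheoretiCS*, 2, 2023.
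8. A. Brandts, M. Wrochna, and S. Živný. The complexity of promise SAT on non-Boolean domains. *ACM Transactions on Computation Theory*, 13(4), 2021.
9. H. Brinkop, H. Chen, L. Chen, K. Jansen, and G. Zhang. Approximation algorithms for integer programming with resource augmentation. In *Proceedings of STACS-2026*, 2026. arXiv:2512.24302.
10. M. Ficak, M. Kozik, M. Olšák, and S. Stankiewicz. Dichotomy for symmetric Boolean PCSPs. In *Proceedings of ICALP-2019*, 2019.
11. P. Jonsson and J. Thapper. Approximating integer programs with positive right-hand sides. *Information Processing Letters*, 110(10):351–355, 2010.
12. S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74(3):335–349, 2008.
13. S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 71(4):495–505, 2005.
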